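# Scale Selection and the Exact Order of Convergence of Sparse Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse radial basis function (RBF) networks solve nonlinear PDEs with Gaussians whose centers and widths are chosen by $\ell^1$-regularized residual minimization. We determine which widths this procedure selects and how fast it converges. Let $s$ be the exponent of the scale weight, so that the associated reproducing kernel Banach space is $B^s_{1,1}$, and let $h$ be the spacing of the collocation points. We prove that the method adapts without tuning to up to one derivative beyond $B^s_{1,1}$, and in general to no more. For monotone semilinear equations and an open dense set of smooth solutions, the error in $B^r_{1,1}$, $2<r\le s$, is bounded above and below by multiples of $h^{s+1-r}$. The narrowest neuron has width comparable to $h$, and the neurons of width at most $\tau$ carry mass comparable to $\tau$. These statements hold for all stationary points in a fixed ball of the nonconvex training problem. The lower bound holds for every equation and every regularization parameter, so the method is not spectrally accurate, even for the solution $e^{x_1}$. On $\mathbb R^d$, $d\ge2$, we also exhibit a two-neuron solution for which minimizers need a power of $1/\varepsilon$ neurons to reach accuracy $\varepsilon$.

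## 1 Introduction

This work determines the accuracy of Gaussian collocation when the shape parameters are learned by sparse regularization. We consider equations

$$
\mathcal E[u]:=E(x,u,\nabla u,\nabla^2u)=0\ \text{ in }D,\qquad \mathcal B[u]:=B(x,u,\nabla u)=0\ \text{ on }\partial D. \tag{1.1}
$$

Here $D\subset\mathbb R^d$ is a bounded Lipschitz domain, and $E,B$ are continuously differentiable in all arguments other than $x$.

Gaussian kernels are attractive because they can converge exponentially fast (Madych and Nelson, 1992). Their performance depends strongly on the width, and choosing it is an old problem. Shao, Pieper and Tian (2025) proposed to give every Gaussian its own center and width, weight it by a power of the width, and let an $\ell^1$ penalty decide. They proved a representer theorem and convergence, and observed that the learned kernels follow the features of the solution. Their analysis does not say which widths are selected, whether the method exploits additional smoothness, or whether it keeps the spectral accuracy of Gaussians. We answer these three questions.

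*Structure of this section.* Section 1.1 states the main theorem, Section 1.2 compares it with earlier work, Section 1.3 collects the hypotheses, and Section 1.4 describes the remaining sections.

### 1.1 Summary of approach and contributions

Let $\hat\varphi$ be the standard Gaussian density and let $s=d+2+\gamma$ with $\gamma>0$. The features and networks are

$$
\varphi_\omega(x)=\sigma^{s-d}\hat\varphi\Big(\frac{x-y}{\sigma}\Big),\qquad \mathcal N\mu=\int_\Omega\varphi_\omega\,d\mu(\omega),\qquad \omega=(y,\sigma)\in\Omega=\mathbb R^d\times(0,1],
$$

where $\mu$ is a finite signed measure with total variation $\|\mu\|$. The centers are unrestricted, as in Shao et al. (2025, Appendix C) and Shao et al. (2026). The reproducing kernel Banach space $\mathcal V=\mathcal V(D)$ has the norm

$$
\|v\|_{\mathcal V}=\min\{\|\mu\|:\mathcal N\mu=v\text{ on }D\}.
$$

Training minimizes $\hat J(\mu)=\hat L(\mathcal N\mu)+\alpha\|\mu\|$, where

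$$
\hat L(v)=\frac12\sum_kw_{1,k}\,\mathcal E[v](x_{1,k})^2+\frac\lambda2\sum_kw_{2,k}\,\mathcal B[v](x_{2,k})^2 .
$$

We call $\mu$ *stationary* if it satisfies the first order conditions of this problem, recalled in Section 2.3.

Write $\|\cdot\|_r$ for the norm of the Besov space $B^r=B^r_{1,1}(D)$ when $r>0$, and $\|\cdot\|_0$ for the norm of $L^1(D)$. We describe the selected widths and the smoothness of the solution by

$$
m_\mu(\tau)=|\mu|(\{\sigma\le\tau\}),\qquad \mathcal K(\tau,u)=\inf_w\big(\|u-w\|_s+\tau\|w\|_{s+1}\big).
$$

Thus $\mathcal K(\tau,u)\to0$ as $\tau\to0$ for every $u\in B^s$, and $\mathcal K(\tau,u)\le C\tau$ for $u\in B^{s+1}$.

We state the main result for the model problem

$$
-\Delta u+f(u)=f_{\mathcal E}\ \text{ in }D,\qquad u=f_{\mathcal B}\ \text{ on }\partial D, \tag{1.2}
$$

with $\partial D$ smooth and $f$ smooth and nondecreasing, for example $f(u)=u^3$.

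**Theorem 1 (Exact order and distribution of widths).** *Let $u\in\mathcal V\setminus\{0\}$ solve (1.2), and let the collocation points be quasi-uniform with spacing $h$ (Assumption 3). Fix $M\ge\|u\|_{\mathcal V}$ and $2<r\le s$. For small $h$ and any $0<\alpha\le h^{2s-1}$, every stationary $\mu$ with $\|\mu\|\le M$, and in particular every global minimizer, has the following properties.*

1. *We have $\|\mathcal N\mu-u\|_r\le Ch^{s-r}\mathcal K(h,u)$, and $m_\mu(\tau)\le C\,\mathcal K(\tau,u)$ for $0<\tau\le1$.*
2. *There is an open dense set $\mathcal G\subset C^\infty(\overline D)$, depending only on $D$ and $s$, such that for $u\in\mathcal G$*
$$
\|\mathcal N\mu-u\|_r\asymp h^{s+1-r},\qquad \min_{\operatorname{supp}\mu}\sigma\asymp h,\qquad m_\mu(\tau)\asymp\tau\quad(Ch\le\tau\le1).
$$

*The constants do not depend on $h,\alpha,\mu,\tau$. The set $\mathcal G$ contains $e^{k\cdot x}$ for every $k\ne0$ and every nonzero homogeneous polynomial of degree greater than $s-d$.*

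Theorem 1 follows from more general results, which we summarize as follows.

- *A scale inequality.* A network that is close to $u$ in a weak norm and has nearly minimal mass has little mass on narrow neurons. It is then close to $u$ in $\mathcal V$ (Theorem 5).
- *Direct and converse estimates.* For stable nonlinear equations and $0<\theta<1$, three properties are equivalent: smoothness $s+\theta$, the rate $h^\theta$ in $\mathcal V$, and the decay $m_\mu(\tau)=O(\tau^\theta)$ (Theorems 10 and 13).
- *Saturation.* For a generic smooth solution, no choice of equation, quadrature weights, $\lambda$ or $\alpha$ gives a higher order (Theorem 14 and Proposition 16).
- *Loss of sparsity.* On $\mathbb R^d$, minimizers can need a power of $1/\varepsilon$ neurons when two neurons represent the solution exactly (Theorem 17).

### 1.2 Related studies

#### 1.2.1 The Hilbert space setting

For kernels with a Sobolev native space, superconvergence, inverse and saturation theorems are available (Karvonen et al., 2025; Wenzel, 2026). Wenzel and Santin (2026) use them to characterize an asymptotically optimal shape parameter. That theory rests on orthogonal projections and Mercer expansions, and its sharp statements exclude Gaussians.

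The closest precedent for our exponent is due to Johnson (1998, 2004). He showed that a boundary limits the $L^p$ order of surface splines of order $m$ to $m+1/p$, and that this order is attained for $1\le p\le2$. Theorem 1 finds the same gain, with $p=1$, in a nonlinear method with an analytic kernel and free centers and widths.

#### 1.2.2 Sparse regularization

Theorem 5 is a type of variational source condition. Such conditions are known for $\ell^1$ penalties on sequences and on wavelet coefficients (Burger et al., 2013; Hohage and Miller, 2019), where the penalty splits over a basis. They do not transfer through norm equivalence, because one must compare $\|\mu\|$ and $\|u\|_{\mathcal V}$ with constant exactly one.

For a fixed kernel, total variation regularization can fail to recover nearby spikes of opposite sign (Duval and Peyré, 2015). Theorem 17 shows that with free widths, the number of neurons replacing such a pair can diverge.

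#### 1.2.3 Gaussian networks and residual minimization

Approximation by Gaussians of variable width was studied by Meyer (1992) and by Hangelbroek and Ron (2010). Those works construct good networks, whereas we analyze the networks that training selects. Shao et al. (2026, Theorem 3) proved that $\mathcal V=B^s$ with equivalent norms, and we use this throughout.

On quasi-uniform points, the estimates of Shao et al. (2025, Section 2.3) give at best the rate $h^{\gamma/2}$, and their experiments use $\gamma=0.01$. Li et al. (2026) study minimum-norm interpolation in weighted variation spaces. Combining PDE stability with a sampling estimate, as in Lemma 9, is standard (Batlle et al., 2025; Ling et al., 2026).

#### 1.2.4 Origins of the techniques

Lemma 4 adapts the inward translations that Savaré (1998) used for elliptic regularity on Lipschitz domains. Proposition 8(3) is an analogue of the Rellich–Pohozaev identities. Section 3 uses the exit of Brownian motion from a square-root boundary, studied by Breiman (1967) and Shepp (1967).

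### 1.3 Notation, assumptions and examples

We write $A\asymp B$ if $cB\le A\le CB$ with positive constants $c,C$. The two assumptions below are used only for upper bounds and their consequences. Let $\ell\in\{0,1\}$ be the order of $\mathcal B$, and set

$$
\mathcal R=(\mathcal E,\mathcal B),\qquad \mathcal F^r=B^{r-2}_{1,1}(D)\times B^{r-1-\ell}_{1,1}(\partial D).
$$

For $d=1$ the second factor is $\mathbb R^2$.

**Assumption 2 (Stability of the PDE).** *The boundary is smooth, and (1.1) has a pointwise solution $u\in\mathcal V\setminus\{0\}$. There is $t\in(2,s)$ such that, for every $M$ and all $v$ with $\|v\|_{\mathcal V}\le M$,*

$$
\|v-u\|_t\le C_M\|\mathcal R[v]\|_{\mathcal F^t},\qquad \|\mathcal R[v]\|_{\mathcal F^s}\le C_M\|v-u\|_s .
$$

**Assumption 3 (Quasi-uniform collocation).** *The points $x_{1,k}\in D$ and $x_{2,k}\in\partial D$ have fill distance at most $h$ in $D$ and $\partial D$, respectively. Any two collocation points are at least $ch$ apart. The weights satisfy $w_{1,k}\asymp h^d$ and $\lambda w_{2,k}\asymp h^{d-1}$.*

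**Example.** Problem (1.2), with solution in $\mathcal V\setminus\{0\}$, satisfies Assumption 2 for every $t\in(2,3)$. For $v\in C^2(\overline D)$ it also satisfies

$$
\|v-u\|_0\le C\big(\|\mathcal E[v]\|_{L^1(D)}+\|\mathcal B[v]\|_{L^1(\partial D)}\big). \tag{1.3}
$$

Both facts are verified in Appendix A.

### 1.4 Outline of the paper

Section 2 proves the upper and lower bounds and deduces Theorem 1. Section 3 treats the number of neurons. Section 4 discusses consequences and limitations.

## 2 Theoretical framework

The argument has three parts.

- **Scale inequality (Sections 2.1 and 2.2).** Averaging over a distance $a$ hardly increases the cost of any neuron and at least halves the cost of very narrow ones. It changes a smooth solution by only $O(a)$. A nearly minimal network therefore has little narrow mass.
- **Convergence (Section 2.4).** Stability bounds a weak norm of the error by its $\mathcal V$-norm. The scale inequality bounds the $\mathcal V$-norm by the weak norm. The two estimates close when $a$ is a large multiple of $h$.
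- **Saturation (Sections 2.3 and 2.5).** An infinitesimal translation cannot decrease the norm of a stationary network, but it does decrease the norm of a generic solution. Stationary networks therefore stay away from such a solution in $B^{s+1}$.

### 2.1 The function space and inward averaging

We use the following standard facts (Stein, 1970; Triebel, 2006). There is an extension operator from $D$ to $\mathbb R^d$ that is bounded on $L^1$ and on every $B^r$. For $0\le r_0<r<r_1$ and $a>0$,

$$
\|v\|_r\le C\big(a^{r_0-r}\|v\|_{r_0}+a^{r_1-r}\|v\|_{r_1}\big), \tag{2.1}
$$

and the same holds on a smooth boundary. Interpolation between $L^1$ and $W^{n,1}$ gives, for integers $n>r\ge0$ and $\sigma\le1$,

$$
\big\|\sigma^{s-d}\psi((\cdot-y)/\sigma)\big\|_r\le C\sigma^{s-r}\|\psi\|_{W^{n,1}(\mathbb R^d)}. \tag{2.2}
$$

Let $T_av=\int v(\cdot+az)\rho(z)\,dz$, where $\rho\in C_c^\infty$ is a probability density and $a\le1$. With norms on $\mathbb R^d$,

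$$
\|T_av\|_s\le Ca^{r-s}\|v\|_r\quad(0\le r\le s),\qquad \|v-T_av\|_s\le Ca^j\|v\|_{s+j}. \tag{2.3}
$$

The second estimate holds for $j=0,1$, and also for $j=2$ if $\rho$ is even.

By (2.2), $\|\varphi_\omega\|_r\le C\sigma^{s-r}$. The map $\omega\mapsto\varphi_\omega\in B^s$ is bounded and continuous. Hence $\mathcal N\mu$ is a Bochner integral and commutes with bounded linear maps. The minimum defining $\|v\|_{\mathcal V}$ is attained by weak-$*$ compactness, since $\omega\mapsto\varphi_\omega(x)$ lies in $C_0(\Omega)$.

Finally, $\mathcal K(\cdot,u)$ is nondecreasing, and

$$
\mathcal K(\Lambda a,u)\le\Lambda\,\mathcal K(a,u)\quad(\Lambda\ge1),\qquad a\|u\|_{\mathcal V}\le C\,\mathcal K(a,u)\quad(a\le1). \tag{2.4}
$$

**Lemma 4 (Inward averaging).** *There are $a_0\in(0,1]$ and linear operators $S_a:L^1(D)\to\mathcal V$, $0<a\le a_0$, such that*

1. $\|S_av\|_{\mathcal V}\le Ca^{r-s}\|v\|_r$ *for* $0\le r\le s$;
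2. $\|v-S_av\|_{\mathcal V}\le C\,\mathcal K(a,v)$;
3. $\|S_a\varphi_\omega\|_{\mathcal V}\le\min\{1+Ca,\ C(\sigma/a)^s\}$ *for every* $\omega\in\Omega$.

*Proof.* By the uniform cone property, $\overline D$ has a finite open cover $\{U_j\}$ and there are open balls $B_j\subset B(0,1)$ with

$$
(U_j\cap D)+aB_j\subset D\qquad(0<a\le a_0).
$$

Choose nonnegative $\chi_j\in C_c^\infty(U_j)$ whose sum is at most $1$ everywhere and equals $1$ on $\overline D$. Let $T_{j,a}$ be the operator in (2.3) for a density supported in $B_j$. Define

$$
S_av=\sum_j\chi_jT_{j,a}v\quad\text{on }D.
$$

This uses only values of $v$ in $D$, so any extension of $v$ may be inserted. Statements 1 and 2 follow from (2.3) and the bounded extension operator. The second bound in statement 3 follows from statement 1, since $\|\varphi_\omega\|_0\le\sigma^s$.

For the first bound, write on $D$

$$
S_a\varphi_\omega=\Big[\Big(1-\sum_j\chi_j(y)\Big)\varphi_\omega+\sum_j\chi_j(y)T_{j,a}\varphi_\omega\Big]+\sum_j(\chi_j-\chi_j(y))(T_{j,a}\varphi_\omega-\varphi_\omega).
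$$

The bracket is the network of a probability measure, so its $\mathcal V$-norm is at most $1$. It remains to prove, for $\chi=\chi_j$ and $|b|\le a$, that

$$
\big\|(\chi-\chi(y))(\varphi_\omega(\cdot+b)-\varphi_\omega)\big\|_s\le C|b|. \tag{2.5}
$$

The function $z\mapsto\chi(y+\sigma z)-\chi(y)$ and each of its derivatives are bounded by $C\sigma(1+|z|)$. Thus (2.2), with a fixed $n>s$, gives

$$
\big\|(\chi-\chi(y))\,\sigma^{s-d}\psi((\cdot-y)/\sigma)\big\|_s\le C\sigma\sum_{|\beta|\le n}\big\|(1+|z|)\partial^\beta\psi\big\|_{L^1}.
$$

If $|b|\le\sigma$, take $\psi=\hat\varphi(\cdot+b/\sigma)-\hat\varphi$. The sum is then $O(|b|/\sigma)$, which proves (2.5).

If $|b|>\sigma$, take $\psi=\hat\varphi$ at the two centers $y$ and $y-b$ separately, and use $|\chi(y-b)-\chi(y)|\le C|b|$. This bounds the left side of (2.5) by $C(\sigma+|b|)\le 2C|b|$. ∎

### 2.2 The scale inequality

Define

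$$
\Theta_\mu(a)=\int_\Omega\min\{1,a^2/\sigma^2\}\,d|\mu|\ \ge\ m_\mu(a).
$$

**Theorem 5 (Scale inequality).** *Let $0\le r\le s$, $u\in\mathcal V$ and $\eta\ge0$. Suppose that $\|\mu\|\le\|u\|_{\mathcal V}+\eta$, and put $e=\mathcal N\mu-u$. Then, for $0<a\le1$,*

$$
\Theta_\mu(a)+\|e\|_s\le C\big(\eta+\mathcal K(a,u)+a^{r-s}\|e\|_r\big),
$$

*where $C$ depends only on $D$, $s$ and $r$.*

**Remark 6.** Taking $e=0$ and $\eta=0$ shows that every minimal representation of $u$ satisfies $m_\mu(\tau)\le C\mathcal K(\tau,u)$. No uniqueness, sparsity or separation of the neurons is required.

*Proof.* Let $A(\tau)=\eta+\mathcal K(\tau,u)+\tau^{r-s}\|e\|_r$. By Lemma 4(3) there is $\epsilon_0\in(0,1)$ such that $\|S_b\varphi_\omega\|_{\mathcal V}\le\frac12$ whenever $\sigma\le\epsilon_0b$. For $b\le a_0$ we obtain

$$
\begin{aligned}
\|u\|_{\mathcal V}&\le\|S_b\mathcal N\mu\|_{\mathcal V}+\|S_be\|_{\mathcal V}+\|u-S_bu\|_{\mathcal V}\\
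&\le(1+Cb)\|\mu\|-\tfrac12m_\mu(\epsilon_0b)+Cb^{r-s}\|e\|_r+C\mathcal K(b,u).
\end{aligned}
$$

Insert $\|\mu\|\le\|u\|_{\mathcal V}+\eta$, cancel $\|u\|_{\mathcal V}$, and use (2.4). This gives $m_\mu(\tau)\le CA(\tau)$ for $\tau\le\epsilon_0a_0$. For larger $\tau$, the same bound follows from $m_\mu(\tau)\le\|\mu\|$ and (2.4). Since $A(2^ja)\le2^jA(a)$,

$$
\Theta_\mu(a)\le\sum_{j\ge0}4^{1-j}m_\mu(2^ja)\le CA(a).
$$

Now let $P_a$ denote extension, followed by $T_a$ with an even density, followed by restriction to $D$. By (2.2) and (2.3),

$$
\|(I-P_a)\varphi_\omega\|_s\le C\min\{1,a^2/\sigma^2\},\qquad \|(I-P_a)u\|_s\le C\mathcal K(a,u).
$$

The decomposition $e=P_ae+(I-P_a)\mathcal N\mu-(I-P_a)u$ therefore gives

$$
\|e\|_s\le C\big(a^{r-s}\|e\|_r+\Theta_\mu(a)+\mathcal K(a,u)\big)\le CA(a).\qquad∎
$$

### 2.3 Optimality conditions and dual variables

**Definition 7.** *A measure $\mu$ is* certified *on a finite set $X=\{x_k\}\subset\overline D$ if there is a functional*

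$$
g(v)=\sum_k\sum_{|\beta|\le2}g_{k,\beta}\,\partial^\beta v(x_k)
$$

*such that $p(\omega):=g(\varphi_\omega)$ satisfies $|p|\le1$ on $\Omega$, and $g(\mathcal N\mu)=\|\mu\|$.*

Stationarity means that these conditions hold with $g=-\alpha^{-1}\hat L'(\mathcal N\mu)$. Global minimizers are stationary, and $-\alpha p$ is the dual variable of Shao et al. (2025, Section 2.5). The definition also covers the stationary points for any other differentiable loss built from values, gradients and Hessians on $X$.

For $z\in\mathbb R^d$ and $\xi\ge0$, define the generator of translations and dilations

$$
A_{z,\xi}v=z\cdot\nabla v+\xi\big((s-d)v-x\cdot\nabla v\big).
$$

**Proposition 8.** *Let $\mu$ be certified on a set whose points are at least $q$ apart, where $0<q\le1$. Put $v=\mathcal N\mu$.*

1. *We have $\|\mu\|=\|v\|_{\mathcal V}$, and every restriction of $\mu$ to a Borel set is certified.*
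2. *We have $|g_{k,\beta}|\le Cq^{d+|\beta|-s}$, and $\sigma\ge c_0q$ on $\operatorname{supp}\mu$. The constants depend only on $D$ and $s$.*
3. *We have $\|v+A_{z,\xi}v\|_{\mathcal V}\ge\|v\|_{\mathcal V}$ for all $z\in\mathbb R^d$ and $\xi\ge0$.*

*Proof.* (1) The bound $|p|\le1$ gives $|g(w)|\le\|w\|_{\mathcal V}$ for all $w$. Hence $\|\mu\|=g(v)\le\|v\|_{\mathcal V}\le\|\mu\|$. The equality $\int p\,d\mu=\|\mu\|$ forces $|p|=1$ on $\operatorname{supp}\mu$ and $d\mu=p\,d|\mu|$. Thus $g$ certifies every restriction of $\mu$.

(2) Choose $\psi_\beta\in C_c^\infty(B(0,1))$ equal to $x^\beta/\beta!$ near the origin. By (2.2), the function $q^{s-d}\psi_\beta((\cdot-x_k)/q)$ has bounded $\mathcal V$-norm. The value of $g$ on it is $q^{s-d-|\beta|}g_{k,\beta}$, which proves the coefficient bound.

If $\sigma\le q$, the points $x_k/\sigma$ are $1$-separated. Therefore

$$
|p(y,\sigma)|\le C\sum_{|\beta|\le2}\Big(\frac\sigma q\Big)^{s-d-|\beta|}\sum_k\Big|\partial^\beta\hat\varphi\Big(\frac{x_k-y}\sigma\Big)\Big|\le C\Big(\frac\sigma q\Big)^\gamma .
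$$

This is less than $1$ when $\sigma<c_0q$, for a suitable $c_0\le1$.

(3) The support of $\mu$ is compact because $p\in C_0(\Omega)$. On it, $p^2$ attains its maximum. Hence $\nabla_yp=0$ and $p\,\partial_\sigma p\ge0$ there, including at $\sigma=1$.

The feature depends on $x$ and $y$ through $x-y$, and it is homogeneous of degree $s-d$ in $(x,y,\sigma)$. Thus

$$
A_{z,\xi}\varphi_\omega=(\xi y-z)\cdot\nabla_y\varphi_\omega+\xi\sigma\,\partial_\sigma\varphi_\omega .
$$

It follows that $g(A_{z,\xi}v)=\xi\int\sigma\,p\,\partial_\sigma p\,d|\mu|\ge0$. Consequently,

$$
\|v+A_{z,\xi}v\|_{\mathcal V}\ge g(v+A_{z,\xi}v)\ge\|v\|_{\mathcal V}.\qquad∎
$$

### 2.4 Convergence analysis

In this subsection Assumptions 2 and 3 hold, $M\ge\|u\|_{\mathcal V}$ is fixed, and $h$ is sufficiently small. Constants may depend on $u$ and $M$.

We use the following sampling inequality (Arcangéli et al., 2007, Theorem 4.1). If a finite set has small fill distance at most $h$ in a bounded Lipschitz domain of dimension $n$, and $r>n$, then

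$$
\|F\|_{L^1}\le C\Big(h^r\|F\|_{B^r_{1,1}}+h^n\sum_k|F(x_k)|\Big). \tag{2.6}
$$

The cited theorem is stated for $W^{r,1}$, into which $B^r_{1,1}$ embeds. It applies on $\partial D$ through local charts.

**Lemma 9 (Discrete stability).** *If $\|v\|_{\mathcal V}\le M$ and $e=v-u$, then*

$$
h^{t-s}\|e\|_t\le C\big(\|e\|_s+h^{1-s}\hat L(v)^{1/2}\big).
$$

*Proof.* By (2.6), the Cauchy–Schwarz inequality and the second estimate in Assumption 2,

$$
\begin{aligned}
\|\mathcal E[v]\|_{L^1(D)}&\le C\big(h^{s-2}\|e\|_s+\hat L(v)^{1/2}\big),\\
\|\mathcal B[v]\|_{L^1(\partial D)}&\le C\big(h^{s-1-\ell}\|e\|_s+\hat L(v)^{1/2}\big).
\end{aligned} \tag{2.7}
$$

Apply (2.1) with $a=h$ and $r_0=0$ to each component. This gives

$$
\|\mathcal R[v]\|_{\mathcal F^t}\le C\big(h^{s-t}\|e\|_s+h^{1-t}\hat L(v)^{1/2}\big).
$$

The first estimate in Assumption 2 completes the proof. ∎

**Theorem 10 (Convergence).** *Let $0<\alpha\le h^{2s-1}$ and $\eta\ge0$. Suppose that $\|\mu\|\le M$ and $\hat J(\mu)\le\alpha(\|u\|_{\mathcal V}+\eta)$. Then $e=\mathcal N\mu-u$ satisfies*

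$$
\|e\|_s+h^{t-s}\|e\|_t+h^{1-s}\hat L(\mathcal N\mu)^{1/2}\le C\big(\mathcal K(h,u)+\eta\big). \tag{2.8}
$$

*Every global minimizer satisfies the hypotheses with $\eta=0$, and*

$$
\|e\|_r\le Ch^{s-r}\mathcal K(h,u)\quad(t\le r\le s),\qquad m_\mu(\tau)\le C\mathcal K(\tau,u)\quad(0<\tau\le1). \tag{2.9}
$$

**Remark 11.** The condition on $\alpha$ does not involve the smoothness of $u$, and $\alpha$ may be arbitrarily small. For (1.2) with $u\in B^{s+1}$, the embeddings $B^{2+d/2}\hookrightarrow H^2$ and $B^{2+d}\hookrightarrow C^2$ give

$$
\|e\|_{H^2(D)}\le Ch^{d/2+1+\gamma},\qquad \|e\|_{C^2(\overline D)}\le Ch^{1+\gamma}.
$$

*Proof.* Put $Z=h^{1-s}\hat L(\mathcal N\mu)^{1/2}$. Since $\|u\|_{\mathcal V}\le\|\mu\|+\|e\|_{\mathcal V}$, the hypothesis gives $\hat L(\mathcal N\mu)\le\alpha(\eta+\|e\|_{\mathcal V})$. Hence

$$
Z\le\big(h(\eta+\|e\|_{\mathcal V})\big)^{1/2}\le h+\eta+C\|e\|_s .
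$$

We also have $\|\mu\|\le\|u\|_{\mathcal V}+\eta$. Apply Theorem 5 with $r=t$ and $a=\Lambda h\le1$, where $\Lambda\ge1$, and then Lemma 9:

$$
\|e\|_s\le C\big(\eta+\Lambda\mathcal K(h,u)\big)+C\Lambda^{t-s}\big(\|e\|_s+h+\eta\big).
$$

Here $C$ does not depend on $\Lambda$. Fix $\Lambda$ with $C\Lambda^{t-s}\le\frac12$ and absorb $\|e\|_s$. Since $u\neq0$, (2.4) gives $h\le C\mathcal K(h,u)$. This bounds $\|e\|_s$, then $Z$, and then $\|e\|_t$, proving (2.8).

A minimal representation of $u$ has objective value $\alpha\|u\|_{\mathcal V}$. Global minimizers therefore satisfy the hypotheses with $\eta=0$.

We derive (2.9) for any stationary $\mu$ that satisfies (2.8) with $\eta=0$. The first estimate follows from (2.1). By Proposition 8, $m_\mu(\tau)=0$ for $\tau<ch$, and $\|\mu\|\le\|u\|_{\mathcal V}+\|e\|_{\mathcal V}$. For $\tau\ge ch$, Theorem 5 with $r=s$ and (2.4) give

$$
m_\mu(\tau)\le C\big(\mathcal K(\tau,u)+\|e\|_s\big)\le C\mathcal K(\tau,u).\qquad∎
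$$

The training problem is nonconvex, so an algorithm need not find a global minimizer. For the model problem this does not affect the rate.

**Proposition 12 (Stationary points).** *For (1.2) and $0<\alpha\le h^{2s-1}$, the estimates (2.9) hold for every stationary $\mu$ with $\|\mu\|\le M$.*

*Proof.* Put $v=\mathcal N\mu$ and $e=v-u$. We first show that $\|e\|_{L^\infty}\to0$ as $h\to0$, uniformly over these stationary points.

Suppose otherwise. Fix $0<\gamma'<\min\{\gamma,1\}$. Since $\mathcal V\hookrightarrow C^{2,\gamma'}(\overline D)$, a sequence of such networks converges in $C^2(\overline D)$ to some $\bar v\in C^{2,\gamma'}(\overline D)$ with $\bar v\ne u$. By Assumption 3, after passing to a subsequence, the weighted collocation measures converge to finite measures $\nu_1,\nu_2$ with full support in $\overline D$ and $\partial D$. Stationarity gives $|\hat L'(v)\psi|\le\alpha\|\psi\|_{\mathcal V}$, and $\alpha\to0$. Thus

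$$
\int\mathcal E[\bar v]\,(-\Delta\psi+f'(\bar v)\psi)\,d\nu_1+\int\mathcal B[\bar v]\,\psi\,d\nu_2=0
$$

for smooth $\psi$, and by density for all $\psi\in C^2(\overline D)$. Since $f'\ge0$, Schauder theory provides such a $\psi$ with $-\Delta\psi+f'(\bar v)\psi=\mathcal E[\bar v]$ and boundary values $\mathcal B[\bar v]$. Hence $\mathcal R[\bar v]=0$. By (1.3), $\bar v=u$, a contradiction.

Next let $g=-\alpha^{-1}\hat L'(v)$ and $R=f'(v)e-f(v)+f(u)$, so that $|R|\le Ce^2$. Then

$$
\|\mu\|-\|u\|_{\mathcal V}\le g(e)=-\frac2\alpha\hat L(v)-\sum_k\frac{w_{1,k}\,\mathcal E[v](x_{1,k})}{\alpha}\,R(x_{1,k}).
$$

The fraction in the sum is the coefficient of $\partial_1^2$ in $g$ at $x_{1,k}$. By Proposition 8(2), it is $O(h^{d+2-s})$. Therefore

$$
\frac{\hat J(\mu)}\alpha-\|u\|_{\mathcal V}\le Ch^{2-s}\|e\|_{L^\infty}\,h^d\sum_k|e(x_{1,k})| .
$$

Apply the embedding $W^{d,1}\hookrightarrow C^0$ to the extension of $e$ on disjoint balls of radius $ch$ around the points. With (2.1), (1.3) and (2.7), this gives

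$$
h^d\sum_k|e(x_{1,k})|\le C\big(\|e\|_0+h^s\|e\|_s\big)\le C\big(h^{s-2}\|e\|_s+\hat L(v)^{1/2}\big).
$$

Thus Theorem 10 applies with

$$
\eta=C\|e\|_{L^\infty}\big(\|e\|_s+h^{1-s}\hat L(v)^{1/2}\big).
$$

For small $h$ this term is absorbed into the left side of (2.8). Hence (2.8) holds with $\eta=0$, and (2.9) follows as before. ∎

**Theorem 13 (Smoothness, widths and rates).** *Let $\mu_j$ be global minimizers for $h_j=2^{-j}$ and $0<\alpha_j\le h_j^{2s-1}$, for all large $j$. For $0<\theta<1$ the following are equivalent:*

1. $u\in B^{s+\theta}_{1,\infty}(D)$;
2. $\sup_jm_{\mu_j}(\tau)=O(\tau^\theta)$ *as* $\tau\to0$;
3. $\|\mathcal N\mu_j-u\|_{\mathcal V}=O(h_j^\theta)$.

*Proof.* By real interpolation, (1) is equivalent to $\mathcal K(a,u)=O(a^\theta)$. So (2.9) shows that (1) implies (2) and (3).

Assume (2). Splitting $\mu_j$ at $\sigma=a$ gives

$$
\mathcal K(a,\mathcal N\mu_j)\le C\int\min\{1,a/\sigma\}\,d|\mu_j|\le Ca^\theta .
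$$

Since $\mathcal N\mu_j\to u$ in $B^s$ by (2.9), we obtain (1).

Assume (3). Set $k_i=2^{i\theta}\mathcal K(2^{-i},u)$ and $k_j^*=\max_{0\le i\le j}k_i$. All widths of $\mu_j$ are at least $c2^{-j}$, so (2.9) gives

$$
\|\mathcal N\mu_j\|_{s+1}\le C\int\sigma^{-1}d|\mu_j|\le C\sum_{i=0}^j2^im_{\mu_j}(2^{-i})\le C2^{j(1-\theta)}k_j^* .
$$

Use $w=\mathcal N\mu_j$ in the definition of $\mathcal K(2^{-j-n},u)$. This yields

$$
k_{j+n}\le C2^{n\theta}+C2^{-n(1-\theta)}k_j^* .
$$

Fix $n$ so that the coefficient of $k_j^*$ is at most $\frac12$. By induction $(k_j)$ is bounded, which is (1). ∎

### 2.5 Saturation

In this subsection $D$ is any bounded Lipschitz domain, and no equation is involved until the proof of Theorem 1. For $u\in B^{s+1}$ define the *defect*

$$
\delta(u)=\|u\|_{\mathcal V}-\min_{|z|\le1,\ 0\le\xi\le1}\|u+A_{z,\xi}u\|_{\mathcal V}\ \ge0 .
$$

These operators $A_{z,\xi}:B^{s+1}\to B^s$ are uniformly bounded, so $\delta$ is Lipschitz on $B^{s+1}$. By Proposition 8(3), it vanishes on every certified network.

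**Theorem 14 (Saturation).** *Let $u\in B^{s+2}$ with $\delta(u)>0$, and let $0\le r\le s$. There is $c=c(u,D,s,r)>0$ such that every certified $\mu$ supported in $\{\sigma\ge\tau\}$, where $0<\tau\le1$, satisfies*

$$
\|\mathcal N\mu-u\|_r\ge c\,\tau^{s+1-r}.
$$

*In particular, if the collocation points are at least $q\le1$ apart, every stationary point has error at least $c\,(c_0q)^{s+1-r}$.*

**Remark 15.** The limitation comes from the penalty. If $u$ is entire, then so is $u/\hat\varphi$, and its Taylor polynomials $P_n$ converge on $\overline D$ faster than geometrically, with all derivatives. Each $P_n\hat\varphi$ is a combination of derivatives of $\hat\varphi$, hence a limit of networks with $(n+1)^d$ neurons of width $1$. So spectrally accurate networks exist. When $\delta(u)>0$, Theorem 14 shows that accurate networks of width $1$ are never stationary.

*Proof.* Put $v=\mathcal N\mu$, $e=v-u$ and $Y=\tau^{r-s}\|e\|_r$. Since $\delta(v)=0$,

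$$
\delta(u)\le C\|e\|_{s+1}. \tag{2.10}
$$

By Proposition 8(1), Theorem 5 applies with $\eta=\|e\|_{\mathcal V}$. We use it with weak index $s$. Since $\sigma\ge\tau$ on $\operatorname{supp}\mu$ and $\mathcal K(\tau,u)\le C\tau$,

$$
\tau^2\|v\|_{s+2}\le C\int\frac{\tau^2}{\sigma^2}\,d|\mu|=C\,\Theta_\mu(\tau)\le C(\tau+\|e\|_s).
$$

The same bound holds for $\tau^2\|e\|_{s+2}$, because $u\in B^{s+2}$.

If $r<s$, then (2.1) with $a=\epsilon\tau$ gives $\|e\|_s\le C_\epsilon Y+C\epsilon^2\tau^2\|e\|_{s+2}$. For small $\epsilon$ we can absorb the last term and obtain

$$
\tau^2\|e\|_{s+2}\le C(\tau+Y). \tag{2.11}
$$

For $r=s$ this holds directly.

Now combine (2.10), (2.1) with $a=\epsilon\tau$ for a new $\epsilon$, and (2.11):

$$
\delta(u)\,\tau\le C\tau\|e\|_{s+1}\le C_\epsilon Y+C\epsilon\,\tau^2\|e\|_{s+2}\le C'_\epsilon Y+C'\epsilon\,\tau .
$$

Choosing $C'\epsilon\le\delta(u)/2$ gives $Y\ge c\tau$. The last assertion follows from Proposition 8(2). ∎

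**Proposition 16 (The defect is generically positive).** *The set $\mathcal G=\{u\in C^\infty(\overline D):\delta(u)>0\}$ is open and dense. It contains $e^{k\cdot x}$ for $k\ne0$ and every nonzero homogeneous polynomial of degree $n>s-d$.*

*Proof.* For the exponential, $A_{z,0}u=(z\cdot k)u$. For the polynomial, $A_{0,\xi}u=\xi(s-d-n)u$. In both cases a suitable small parameter decreases the norm. Openness follows from the continuity of $\delta$.

Suppose that $\mathcal G$ is not dense. Then $\delta$ vanishes on the restrictions to $D$ of a nonempty open set $O\subset C^\infty(\mathbb R^d)$. Fix $w\in O$. There are a neighborhood $O'$ of $w$ and $\rho\in(0,\frac12)$ such that $v(\cdot+z)\in O$ whenever $v\in O'$ and $|z|\le\rho$.

*Step 1: the norm is invariant under small translations.* For $v\in O'$ put $\Phi(z)=\|v(\cdot+z)\|_{\mathcal V(D)}$. Taylor's formula and $\delta(v(\cdot+z))=0$ give

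$$
\Phi(z')\ge\Phi(z)-C_v|z'-z|^2\qquad(|z|,|z'|\le\rho).
$$

Exchanging $z$ and $z'$ shows that $\Phi$ has zero derivative, so it is constant.

*Step 2: the norm is locally independent of the values on a ball.* Fix $z$ with $0<|z|\le\rho$. Since $D$ is bounded, $D\setminus\overline{D+z}$ contains an open ball $U$. The number $\Phi(z)$ does not depend on the values of $v$ in $U$. By Step 1, there are an integer $j>s$ and $\epsilon>0$ such that

$$
\|w+\psi\|_{\mathcal V}=\|w\|_{\mathcal V}\qquad\text{for }\psi\in C_c^\infty(U),\ \|\psi\|_{C^j}<\epsilon. \tag{2.12}
$$

By mollification, (2.12) extends to $\psi\in C^j_c(U)$ with the same bound.

*Step 3: this forces too much regularity.* Choose $g\in\mathcal V^*$ with $\|g\|\le1$ and $g(w)=\|w\|_{\mathcal V}$. Applying (2.12) to $\pm\psi$ shows that $g$ vanishes on $C_c^j(U)$.

Fix an admissible $\psi$ that is not $C^\infty$, and let $\mu$ be a minimal representation of $w+\psi$. Then $g(w+\psi)=\|\mu\|$, so $|g(\varphi_\omega)|=1$ on $\operatorname{supp}\mu$.

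Choose a ball $U'\Subset U$ containing $\operatorname{supp}\psi$, and $\chi\in C_c^\infty(U)$ equal to $1$ near $\overline{U'}$. Uniformly for $y\in U'$,

$$
|g(\varphi_\omega)|\le C\|(1-\chi)\varphi_\omega\|_s\longrightarrow0\qquad(\sigma\to0).
$$

Hence $\mu$ has no mass on $U'\times(0,\sigma_0)$ for some $\sigma_0>0$. For all remaining $\omega$, each derivative of $\varphi_\omega$ is uniformly bounded on compact subsets of $U'$. Thus $w+\psi\in C^\infty(U')$, a contradiction. ∎

*Proof of Theorem 1.* Choose $t\in(2,3)$ with $t\le r$. Statement 1 is Proposition 12.

Let $u\in\mathcal G$, so that $\mathcal K(\tau,u)\le C\tau$. The two-sided error bound follows from statement 1 and Theorem 14. Statement 1 also gives $m_\mu(\tau)\le C\tau$.

For the reverse inequality, let $\mu^\tau$ be the restriction of $\mu$ to $\{\sigma>\tau\}$. It is certified, so Theorem 14 gives

$$
c\tau\le\|\mathcal N\mu^\tau-u\|_s\le Cm_\mu(\tau)+\|\mathcal N\mu-u\|_s\le Cm_\mu(\tau)+Ch .
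$$

Therefore $m_\mu(\tau)\ge c'\tau$ for $C'h\le\tau\le1$. In particular, some width is at most $C'h$. All widths are at least a multiple of $h$ by Proposition 8(2). ∎

## 3 The number of neurons

The defect arises from the boundary, since translations preserve the norm on $\mathbb R^d$. We now show that the penalty can destroy sparsity even without a boundary.

Let $G_a$ denote the centered Gaussian density of width $a$ in the relevant dimension, so that $\varphi_\omega=\sigma^sG_\sigma(\cdot-y)$. For $\nu>0$ define, in one variable,

$$
F_\nu(z)=\int_0^\infty\xi^{\nu-1}e^{-\xi^2/2}\sin(z\xi)\,d\xi,\qquad W_\nu(x,a)=a^{-\nu}F_\nu(x/a).
$$

The function $F_\nu$ is odd and analytic, tends to zero at infinity, and has $F_\nu'(0)>0$. Direct calculation gives

$$
G_\sigma*W_\nu(\cdot,a)=W_\nu\big(\cdot,\sqrt{\sigma^2+a^2}\big),\qquad F_\nu''+zF_\nu'+\nu F_\nu=0. \tag{3.1}
$$

Let $z_0$ be the first positive critical point of $F_s$. Rescale $F_s$ and $W_s$ so that $F_s(z_0)=1$. The function $F_s^2+(F_s')^2/s$ has derivative $-2z(F_s')^2/s$, so it decreases strictly on $(0,\infty)$. Hence $|F_s|<1$ except at $\pm z_0$. Since $F_s''(z_0)=-s$,

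$$
1-F_s(z)\ge c\min\{1,|z-z_0|^2\}\qquad(z\in\mathbb R). \tag{3.2}
$$

Let $\kappa>0$ be the first Dirichlet eigenvalue of $-(e^{z^2/2}F')'=\kappa e^{z^2/2}F$ on $(0,z_0)$. By (3.1), the eigenfunction is $F_\kappa$. Thus $F_\kappa>0$ on $(0,z_0)$ and $F_\kappa(z_0)=0$.

Fix $0<b<z_0$ and consider the two-neuron network

$$
u=G_1(\cdot-be_1)-G_1(\cdot+be_1).
$$

**Theorem 17 (Loss of sparsity).** *Let $d\ge2$ and let $\varepsilon>0$ be sufficiently small. If $\mu=\sum_{n=1}^Nc_n\delta_{\omega_n}$ satisfies $\|\mu\|\le\|u\|_{\mathcal V(\mathbb R^d)}$ and $\|\mathcal N\mu-u\|_{L^1(\mathbb R^d)}\le\varepsilon$, then*

$$
N\ge c\,\varepsilon^{-1/((s+2)(\kappa+d))}.
$$

**Remark 18.** The mass condition holds for every global minimizer, for any $\alpha>0$ and any nonnegative loss that vanishes at $u$. The bound therefore holds for every choice of collocation points. The exponent is not optimized.

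The proof starts from a representation of $u$ that is cheaper than its own two neurons.

**Lemma 19.** *We have $\|u\|_{\mathcal V(\mathbb R^d)}\le2F_s(b)<2$.*

*Proof.* Let $Y_t$ be a Brownian motion started at $be_1$, and let $Y_t^*$ be its reflection in $\{x_1=0\}$. Put $\sigma_t=\sqrt{1-t}$. Let $T$ be the first time at which the first coordinate $Y_t^1$ leaves $(0,z_0\sigma_t)$. Almost surely $T<1$, since otherwise $Y_1^1=0$. Let $H$ be the event $\{Y_T^1=z_0\sigma_T\}$.

By (3.1), $W_s(Y_t^1,\sigma_t)$ is a martingale for $t<1$. It is nonnegative up to time $T$ and equals $\sigma_T^{-s}\mathbf 1_H$ at that time. Optional stopping and Fatou's lemma give

$$
\mathbb E[\sigma_T^{-s}\mathbf 1_H]\le F_s(b).
$$

Fix $x$ with $x_1\ne0$. The martingale $G_{\sigma_t}(x-Y_t)-G_{\sigma_t}(x-Y_t^*)$ is bounded up to time $T$, because $|Y_t^1|\le z_0\sigma_t$. Its value at $T$ vanishes outside $H$. Therefore

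$$
u(x)=\mathbb E\Big[\sigma_T^{-s}\mathbf 1_H\big(\varphi_{(Y_T,\sigma_T)}(x)-\varphi_{(Y_T^*,\sigma_T)}(x)\big)\Big].
$$

By continuity this holds for all $x$. It represents $u$ by a measure of mass at most $2F_s(b)$. ∎

*Proof of Theorem 17.* Put $a=\varepsilon^{1/(s+2)}$ and $\tau_0=a^{1/(\kappa+d)}$. Write $y_n=(y_{n,1},y_n')$.

*Step 1: the mass lies near two sheets.* Define

$$
z_n=\operatorname{sgn}(c_n)\frac{y_{n,1}}{\sigma_n},\qquad \theta_n=\frac{\sigma_n}{\sqrt{\sigma_n^2+a^2}},\qquad \rho_n=\min\{1,|z_n-z_0|\}.
$$

Integrate $\mathcal N\mu-u$ against $W_s(x_1,a)$, which is bounded by $a^{-s}$. By (3.1), the integral of $u$ against this function is $2F_s(b)+O(a^2)$. Lemma 19 gives $\sum_n|c_n|\le2F_s(b)$. Hence

$$
\sum_n|c_n|\big(1-\theta_n^sF_s(\theta_nz_n)\big)\le Ca^2+a^{-s}\varepsilon\le Ca^2 .
$$

Each bracket equals $(1-\theta_n^s)+\theta_n^s(1-F_s(\theta_nz_n))$ and is at least $c\rho_n^2$. This is clear for $\theta_n<\frac12$. For $\theta_n\ge\frac12$ it follows from (3.2) and

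$$
|z_n-z_0|\le2|\theta_nz_n-z_0|+2z_0(1-\theta_n).
$$

The Cauchy–Schwarz inequality now gives $\sum_n|c_n|\rho_n\le Ca$.

Replace each $y_{n,1}$ by $\operatorname{sgn}(c_n)z_0\sigma_n$. This changes the $n$-th feature by at most $C\rho_n$ in $L^1$. The resulting network $\tilde v$ satisfies $\|\tilde v-u\|_{L^1}\le Ca$.

*Step 2: test functions with nonnegative contributions.* Let $\tau_0\le\tau\le1$. Integrate $\tilde v-u$ against $W_\kappa(x_1,\tau)\chi(x')$, where $\chi$ is either $1$ or a translate of $G_\tau$ in $\mathbb R^{d-1}$. The result is at most $C\tau^{-\kappa-d+1}a\le C\tau_0$ in absolute value.

The $n$-th neuron contributes $|c_n|\,k_\tau(\sigma_n)\,(G_{\sigma_n}*\chi)(y_n')$, where

$$
k_\tau(\sigma)=\frac{\sigma^s}{(\sigma^2+\tau^2)^{\kappa/2}}\,F_\kappa\Big(\frac{z_0\sigma}{\sqrt{\sigma^2+\tau^2}}\Big)>0 .
$$

The contribution of $u$ is $2W_\kappa(b,\sqrt{1+\tau^2})\,(G_1*\chi)(0)$. It is bounded above uniformly, and it is bounded below by a positive constant when $\chi=1$.

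Take first $\chi=1$ and then $\chi=G_\tau(\cdot-y_n')$. For small $\varepsilon$ we obtain

$$
\sum_n|c_n|k_{\tau_0}(\sigma_n)\ge c,\qquad |c_n|k_\tau(\sigma_n)\le C(\sigma_n^2+\tau^2)^{(d-1)/2}. \tag{3.3}
$$

*Step 3: counting.* If $\sigma_n\le\tau_0$, the second estimate with $\tau=\tau_0$ gives $|c_n|k_{\tau_0}(\sigma_n)\le C\tau_0$.

If $\sigma_n>\tau_0$, then $F_\kappa(z_0)=0$ implies

$$
k_{\tau_0}(\sigma_n)\le C(\tau_0/\sigma_n)^2\sigma_n^{s-\kappa}\le C(\tau_0/\sigma_n)^2k_{\sigma_n}(\sigma_n).
$$

The second estimate in (3.3) with $\tau=\sigma_n$ then gives $|c_n|k_{\tau_0}(\sigma_n)\le C\tau_0^2\sigma_n^{d-3}\le C\tau_0$.

Every term of the sum in (3.3) is thus at most $C\tau_0$. Hence $N\ge c/\tau_0$. ∎

## 4 Conclusion and discussion

Sparse RBF networks select their widths according to the regularity of the solution, up to smoothness $s+1$. Beyond that, a generic solution produces the same law $m_\mu(\tau)\asymp\tau$ and the same order of convergence, however smooth it is. Learning the widths thus removes the shape parameter, but it makes the exponent $s$ the parameter that fixes the order. Since all results hold for every $s>d+2$, a higher order for smooth solutions is obtained by increasing $s$.

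Apart from Remark 15, Section 2 uses only that $\hat\varphi$ is a Schwartz function and that $\mathcal V=B^s$. By Shao et al. (2026, Theorem 3), its results therefore hold for every radial Schwartz kernel with positive integral. Changing the kernel within this class does not change the order.

Some questions remain open. The lower bound uses unconstrained centers. The upper bound requires Assumption 2, which we verified only for monotone semilinear problems on smooth domains. We did not determine the exact order in $L^1$, the best rate for points graded toward the boundary, or the sharp exponent in Theorem 17. Theorem 17 also suggests studying nonconvex penalties, which could favor the two-neuron representation over the one in Lemma 19.

## Appendix A. Stability of the semilinear problem

Let $e=v-u$. Then

$$
\mathcal E[v]=-\Delta e+be,\qquad \mathcal B[v]=e|_{\partial D},\qquad b=\int_0^1f'(u+\theta e)\,d\theta\ge0 .
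$$

Kato's inequality gives $-\Delta|e|\le|\mathcal E[v]|$. Test this with the solution $\zeta\ge0$ of $-\Delta\zeta=1$, $\zeta|_{\partial D}=0$. We obtain

$$
\int_D|e|\le\int_D|\mathcal E[v]|\,\zeta+\int_{\partial D}|e|\,|\partial_n\zeta|,
$$

which is (1.3).

Now let $\|v\|_{\mathcal V}\le M$. Since $s>d$, the space $B^s$ is an algebra, and composition with a smooth function maps its bounded sets to bounded sets (Runst and Sickel, 1996, Chapters 4 and 5). Thus $\|b\|_s\le C_M$ and $\|be\|_s\le C_M\|e\|_s$. The trace theorem then gives the second estimate in Assumption 2.

On a smooth domain, $w\mapsto(-\Delta w,w|_{\partial D})$ is an isomorphism from $B^t_{1,1}(D)$ onto $B^{t-2}_{1,1}(D)\times B^{t-1}_{1,1}(\partial D)$ for $t>2$ (Franke and Runst, 1995). For $2<t<3$, multiplication by $b$ is bounded on $B^{t-2}$, because $\|b\|_{C^1}\le C_M$. Hence

$$
\|e\|_t\le C_M\big(\|\mathcal R[v]\|_{\mathcal F^t}+\|e\|_{t-2}\big).
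$$

By (2.1) and absorption, the last term may be replaced by $\|e\|_0$. By (1.3), this is at most $C\|\mathcal R[v]\|_{\mathcal F^t}$. This proves the first estimate in Assumption 2. ∎

## References

- R. Arcangéli, M. C. López de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 2007.
- P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. *J. Comput. Phys.* 520, 2025.
- L. Breiman. First exit times from a square root boundary. *Proc. Fifth Berkeley Symp.*, 1967.
- M. Burger, J. Flemming and B. Hofmann. Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. *Inverse Problems* 29, 2013.
- V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15, 2015.
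- J. Franke and T. Runst. Regular elliptic boundary value problems in Besov–Triebel–Lizorkin spaces. *Math. Nachr.* 174, 1995.
- T. Hangelbroek and A. Ron. Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.* 259, 2010.
- T. Hohage and P. Miller. Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces. *Inverse Problems* 35, 2019.
- M. J. Johnson. A bound on the approximation order of surface splines. *Constr. Approx.* 14, 1998.
- M. J. Johnson. The $L_p$-approximation order of surface spline interpolation for $1\le p\le2$. *Constr. Approx.* 20, 2004.
- T. Karvonen, G. Santin and T. Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.
- W. Li, L. Shi and H. Zhou. Minimum-norm interpolation in weighted variation spaces: direct and inverse problems. arXiv:2611.01105, 2026.
- L. Ling, S. Ma and Y. Sun. Stable admissible neural classes and convergent physics-informed neural networks. arXiv:2611.24355, 2026.
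- W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *J. Approx. Theory* 70, 1992.
- Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.
- T. Runst and W. Sickel. *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations.* De Gruyter, 1996.
- G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152, 1998.
- Z. Shao, K. Pieper and X. Tian. Solving nonlinear PDEs with sparse radial basis function networks. arXiv:2505.07765, 2025.
- Z. Shao, K. Pieper and X. Tian. Sparse RBF networks for PDEs and nonlocal equations: function space theory, operator calculus, and training algorithms. arXiv:2601.17562, 2026.
- L. A. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.* 38, 1967.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.
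- H. Triebel. *Theory of Function Spaces III.* Birkhäuser, 2006.
- T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.
- T. Wenzel and G. Santin. On the optimal shape parameter for kernel methods: sharp direct and inverse statements. arXiv:2601.14070, 2026.
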